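# The Cost of Efficient Weights in Orthogonalized Synthetic Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** When synthetic control weights are partially identified, every element of the identified set gives a valid estimate of the average treatment effect on the treated, but the variances differ. Fry (2025) uses the element of minimum norm because long-run variances are too hard to estimate. I study how much of the resulting loss any method can recover. The setting is a linear factor model with $J$ controls whose loadings surround the treated unit's, unrestricted dynamic effects, and of order $n$ periods before and after treatment. The shocks are stationary and Gaussian, and their spectrum falls from its value at zero no faster than a regular envelope $\psi$. Let $H=s\log(eJ/s)\le n$. In the worst case, every valid confidence interval is longer than that of an oracle who knows the best $s$-sparse weights, by a factor of order at least $\psi(H/n)^{-1/2}$. With strong factors, regular instruments and $H\le\sqrt n$, an orthogonalized interval attains this factor up to constants and a second-order term. I also treat the fixed-smoothing limit experiment with $K$ basis functions, $R$ factors and known loadings in general position. For fixed $K$ and $s$ and large $J$, the factor there has exact order $J^{s/(K+R+1-s)}$ if $R<s\le K+R$, and is infinite if $s>K+R$.

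## 1 Introduction

Under a linear factor model, many weighted averages of control units can reproduce the loadings of a treated unit. Fry (2025) shows how to conduct standard inference on the average treatment effect on the treated (ATT) despite this. His Orthogonalized Synthetic Control Estimator uses a penalty to select one weight vector, orthogonalizes instrumental variable moments with respect to it, and applies a fixed-smoothing $t$-test. The natural penalty would be the variance of the estimator. Fry sets it aside because persistent shocks make that variance hard to estimate, and he minimizes the Euclidean norm instead. This leaves open whether another method could do nearly as well as the variance-minimizing weights.

I answer this question for the sparse weights that Fry's theory covers. The benchmark is an oracle who is told the best weights supported on at most $s$ of the $J$ controls. Suppose the spectrum of the shocks at frequency $\omega$ is at least $\psi(\omega)$ times its value at zero. Under the conditions of sections 2 and 3, the minimax factor by which a valid interval exceeds the oracle's length is of order

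$$\psi(H/n)^{-1/2},\qquad H=s\log(eJ/s).$$

Choosing among about $e^H$ supports takes about $H$ frequencies. The researcher must therefore extrapolate from frequency $H/n$ back to zero, and the extrapolation error cannot be avoided. The lower bound holds in finite samples, even when the factors and loadings are known. The interval that attains it needs neither. If persistence is bounded by that of an autoregression with coefficient $\varrho$, the factor is of order $1+H/(n(1-\varrho))$.

Fry's high-level assumption restricts only $K$ low-frequency transforms of the moments. If nothing more is assumed, the cost is much larger. It is polynomial in $J$, with an exponent that I determine, and it is infinite for large $J$ once $s$ exceeds $K$ plus the number of factors.

The closest work in econometrics concerns autocorrelation-robust inference in fixed dimension. Sun (2014) and Hwang and Sun (2018) analyze two-step GMM under fixed smoothing and compare it with one-step GMM. Lazarus, Lewis and Stock (2021) derive a size-power frontier for kernel and series tests. Dou (2024) finds optimal tests for a scalar mean under a lower bound on the normalized spectrum, and my envelope is a matrix version of that bound. Section 4 uses Müller's (2011) notion of efficiency under a weak convergence assumption. For synthetic controls, Hirshberg (2021) and Chernozhukov, Wüthrich and Zhu (2018) study inference with least squares weights, and Zhu (2019) proves lower bounds that arise from weak factors under independent shocks. I know of no earlier bound, over all procedures, on the cost of choosing among many weights under persistent shocks.

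The problem is also related to sparse regression with independent Gaussian observations (Verzelen 2012; Reeves, Xu and Zadik 2019; Guo et al. 2024), as I discuss in section 5. I borrow several techniques. The comparison of entropy with Gaussian channel capacity is standard in that literature, and the prior with one active control per group is that of Joseph and Barron (2012). Adding noise before selection follows Tian and Taylor (2018). Orthogonal tapered transforms go back to Thomson (1982). Lemma A3 is a version of the distance argument of Rudelson and Vershynin (2009).

Section 2 sets out the model. Section 3 gives the lower bound and the interval that attains it. Section 4 treats fixed smoothing, and section 5 discusses connections and limitations. All proofs are in Appendix A.

## 2 Identification and Oracle Weights

### 2.1 The Model

Fix $L\ge4$ and $\alpha\in(0,1)$. The letters $B,C,c$ denote positive constants that depend only on $(L,\alpha)$ unless stated otherwise, and $\asymp$ means equality up to such constants. Integrals over frequencies are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. For a finite sequence $a_t$, I write $a(\omega)=\sum_ta_te^{-it\omega}$.

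Unit $0$ is treated after period $T_0$ and is observed for $T_1$ further periods. Units $1,\dots,J$ are controls. Let $n=\min\{T_0,T_1\}\ge2$.

**Condition 1 (Linear Factor Model)** We have $T_0+T_1\le Ln$ and

$$Y_{it}=\beta_t1\{i=0,\ t>T_0\}+f_t\mu_i+\epsilon_{it}.$$

The effects $\beta_t$ are unrestricted. The loadings $\mu_i\in\mathbb R^R$, the row vectors of factors $f_t$, and the observed pre-treatment instruments $Z_t\in\mathbb R^{Q-1}$ are nonrandom.

Random factors and instruments that are independent of the shocks can be conditioned on. The target is $\bar\beta=T_1^{-1}\sum_{t>T_0}\beta_t$, and a bar always denotes a post-treatment average.

Stack the units into $Y_t,\epsilon_t\in\mathbb R^{J+1}$ and $\mu=(\mu_0,\dots,\mu_J)$. For $\delta$ in the simplex $\Delta^J$, let $r_\delta=(1,-\delta')'$. The identified set is $D_0=\{\delta\in\Delta^J:\mu r_\delta=0\}$.

**Condition 2 (Surrounding Controls)** There are $R+1$ disjoint sets of controls, each of size at least $J/L$, with the following property. Whenever $x_l$ lies in the convex hull of the loadings of set $l$, for $l=0,\dots,R$, we can write $\mu_0=\sum_la_lx_l$ with $\sum_la_l=1$ and every $a_l\ge1/L$.

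Suppose the control loadings are i.i.d. with a density that is positive near $\mu_0$. Then Condition 2 holds for some $L$, almost surely for all large $J$. To see this, take the controls in small balls around the vertices of a simplex centered at $\mu_0$.

An *envelope* is a known, even, continuous function $\psi:[-\pi,\pi]\to(0,1]$ that is nonincreasing on $[0,\pi]$ and satisfies

$$\psi(0)=1,\qquad\psi(1/n)\ge1/L,\qquad\psi(2\omega)\ge\psi(\omega)/L\quad(0\le\omega\le\pi/2).$$

It may depend on $n$.

**Condition 3 (Persistence)** The process $\epsilon_t$ is centered, stationary and Gaussian, with $E[\epsilon_{t+h}\epsilon_t']=\int e^{ih\omega}F(\omega)$ for a continuous $F$. The long-run covariance $\Sigma=F(0)$ satisfies $0\prec\Sigma\preceq I$, and

$$\psi(\omega)\Sigma\preceq F(\omega)\preceq L\Sigma\quad\text{for all }\omega.$$

Fix $s$ with $R+1\le s\le J$, and define

$$V(\delta)=r_\delta'\Sigma r_\delta,\qquad V_s=\min\{V(\delta):\delta\in D_0,\ \|\delta\|_0\le s\},\qquad H=s\log(eJ/s).$$

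An interval $\mathcal C$ is *valid* on a class of distributions if it covers $\bar\beta$ with probability at least $1-\alpha$ under each of them. It may be randomized. Its length is $|\mathcal C|$.

An oracle who is told the minimizing $\delta$, and nothing else, has a valid interval with expected length at most $C\sqrt{V_s/n}$. The post-treatment mean of $Y_t'r_\delta$ is unbiased for $\bar\beta$, with variance at most $LV_s/n$. The pre-treatment mean is a centered normal variable with variance between $cV_s/n$ and $LV_s/n$, so a large multiple of its absolute value serves as the half-length. Any larger cost is therefore due to not knowing the weights.

### 2.2 Autoregressive Example

For $0\le\varrho\le1-1/n$, the normalized AR(1) spectrum

$$\psi_\varrho(\omega)=\Big(1+\frac{4\varrho\sin^2(\omega/2)}{(1-\varrho)^2}\Big)^{-1}$$

is an envelope. Subject to the bounds on $\Sigma$, Condition 3 then admits any linear mixture of independent Gaussian autoregressions with coefficients in $[0,\varrho]$. It includes local-to-unity persistence, where $n(1-\varrho)$ stays bounded.

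## 3 Estimation of Efficient Weights

### 3.1 Lower Bound

**Proposition 3.1 (Lower Bound)** Let $H\le n$ and $0<v\le\psi(H/n)/s$. Fix any factors, instruments and loadings that satisfy Conditions 1 and 2, and let them be known. Suppose $\mathcal C$ is valid on the class of all effects and all shock processes that satisfy Condition 3 and $V_s\le v$. Then, over this class,

$$\sup E|\mathcal C|\ \ge\ c\sqrt{\frac{v}{n\,\psi(H/n)}}.$$

Taking $\mathcal C$ to have fixed length shows that the same bound applies to the error of any point estimator.

The processes used in the proof have little cross-sectional dependence. The controls' shocks are mutually independent, and the treated unit shares its slow-moving component with $s$ of them. The pre-treatment data do not reveal which $s$. Two supports that are equally plausible then imply post-treatment counterfactuals that differ by the stated amount.

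### 3.2 An Orthogonalized Interval That Attains the Bound

Now let the factors and loadings be unknown. Write $\Gamma=T_0^{-1}\sum_{t\le T_0}Z_tf_t$.

**Condition 4 (Factors and Instruments)**

1. $Q\le L$, $\|\bar f\|_2\le L$, and $T_0^{-1}\sum_t\|Z_t\|_2^2\le L$.
2. For all $x\in\mathbb R^R$, both $\|\Gamma x\|_2$ and $\max_{j\ge1}|x'\mu_j|$ are at least $\|x\|_2/L$.
3. For all $w\in(0,\pi/2]$, $\ T_0^{-1}\int_{w\le|\omega|\le2w}\|Z(\omega)\|_2^2\le L\,(w+1/(nw))$.

Part 2 says that the instruments are relevant and the factors are strong. Part 3 limits the instruments' energy in each octave. For large enough $L$, it holds for a constant, and it holds in expectation for stationary instruments with bounded spectral density.

Let $q=\log_2L$, $p=\lceil q/4\rceil+1$, and $\chi(x)=\sin^{2p}(\pi x)1\{0\le x\le1\}$. The procedure uses three constants $B_1,B_2,B_3$ and has four steps.

*First*, let $\hat A=T_0^{-1}\sum_{t\le T_0}Z_tY_t'$, with columns $\hat A_j$. Choose the row vector of orthogonalizing coefficients

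$$\hat\eta\in\arg\min_{\|\eta\|_2\le L^2}\ \max_{j\ge1}|\bar Y_j+\eta\hat A_j|.$$

*Second*, draw a matrix $G$ of independent standard normals and form the feasible set

$$\hat D=\Big\{\delta\in\Delta^J:\ \|\delta\|_0\le s,\ \ \big\|(\hat A+\sqrt{H/T_0}\,G)\,r_\delta\big\|_\infty\le B_2\sqrt{H\log(nJ)/n}\Big\}.$$

*Third*, set $K=\lceil B_1H\rceil$. For $k=1,\dots,K$, let $a_k\in\mathbb R^{T_0}$ be the unit vector with

$$a_{kt}\propto\chi(t/T_0)\cos(\omega_kt),\qquad\omega_k=2\pi(2p+1)(K+k)/T_0.$$

Using a fixed tie-breaking rule, let $\hat\delta$ minimize over $\hat D$ the penalty

$$\hat V(\delta)=\frac1K\sum_{k=1}^K\Big(\sum_{t\le T_0}a_{kt}Y_t'r_\delta\Big)^2.$$

If $\hat D$ is empty, put all weight on the first control.

*Fourth*, compute the orthogonalized estimate $\tilde\beta=(\bar Y'+\hat\eta\hat A)r_{\hat\delta}$, which has the form used by Fry, and report

$$\hat{\mathcal C}=\tilde\beta\pm B_3\left(\sqrt{\frac1n\min\Big\{\frac{\hat V(\hat\delta)}{\psi(H/n)},1\Big\}}+\frac{\sqrt H\log(nJ)}n\right).$$

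The penalty uses a band of frequencies of order $H/n$ and omits the lowest ones. This makes it nearly independent of the averages in $\tilde\beta$. The added noise $G$ does the same for the feasible set. A plain union bound over supports would lose a further factor $\sqrt H$.

**Proposition 3.2 (Upper Bound)** There are constants $B_1,B_2,B_3,B$ such that the following holds when $n\ge B$ and $H\le\sqrt n$. The interval $\hat{\mathcal C}$ is valid under Conditions 1–4, and under each such distribution

$$E|\hat{\mathcal C}|\le C\sqrt{\frac{V_s}{n\,\psi(H/n)}}+C\frac{\sqrt H\log(nJ)}n.$$

Fix the instruments, and let $\mathcal P$ be the class of distributions satisfying Conditions 1–4, assumed nonempty.

**Corollary 3.1 (Minimax Length)** Suppose $n\ge B$, $H\le\sqrt n$, and

$$\frac{H\log^2(nJ)}n\le\frac v{\psi(H/n)}\le\frac1s.$$

Then

$$\inf_{\mathcal C\text{ valid on }\mathcal P}\ \ \sup_{P\in\mathcal P:\,V_s\le v}E_P|\mathcal C|\ \asymp\ \psi(H/n)^{-1/2}\sqrt{v/n}.$$

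Fry's growth condition is $s\log^3(J)\log^3(n)/\sqrt n\to0$. It implies that, for large $n$, we have $H\le\sqrt n$ and the range of $v$ is nonempty.

### 3.3 Autoregressive Example Continued

For the envelope $\psi_\varrho$, the factor in Corollary 3.1 is

$$\psi_\varrho(H/n)^{-1/2}\asymp1+\frac{s\log(eJ/s)}{n(1-\varrho)}.$$

In the range of that corollary, the oracle length is attainable up to a constant if and only if $s\log(eJ/s)=O(n(1-\varrho))$. Under local-to-unity persistence, the cost in length is of order $s\log(eJ/s)$.

## 4 Fixed-Smoothing Inference

Assumption 4.2.4 of Fry (2025) concerns the orthogonalized moment at one weight vector. It says that the moment and its first $K$ basis transforms are asymptotically independent normals with a common variance. Imposing this jointly over the weights leads to the following experiment, in which $K\ge1$ is fixed.

**Assumption 4.1** The loadings are known. We observe independent vectors $W_0\sim N(be_0,\Sigma)$ and $W_1,\dots,W_K\sim N(0,\Sigma)$. Here $e_0$ is the treated unit's coordinate vector, and $b\in\mathbb R$ and $\Sigma\succ0$ are unrestricted.

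The parameter $b$ is the scaled ATT, and $W_k'r_\delta$ is the $k$th transform of the moment at $\delta\in D_0$. In this section, let $\hat V(\delta)=K^{-1}\sum_{k=1}^K(W_k'r_\delta)^2$. Fry's interval corresponds to the $t_K$ interval based on $W_0'r_\delta$ and $\hat V(\delta)$ at the minimum-norm $\delta$. Define

$$\Pi=\inf_{\mathcal C\text{ valid for }b}\ \sup_{b,\Sigma}\frac{E|\mathcal C|}{\sqrt{V_s}}.$$

**Proposition 4.1 (Fixed-Smoothing Cost)** Suppose Assumption 4.1 and Condition 2 hold, and $\mu_0$ is not in the convex hull of any $R$ control loadings. Let the constants also depend on $K$, and let $J\ge B$.

1. If $s>K+R$, then $\Pi=\infty$.
2. If $s\le K+R$, then $\Pi\asymp J^{s/m}$, where $m=K+R+1-s$.

In the second case, let $\hat\delta$ minimize $\hat V$ over the $s$-sparse elements of $D_0$, and let $z_{1-\alpha/4}$ be the normal quantile. The order is attained by

$$W_0'r_{\hat\delta}\ \pm\ 2z_{1-\alpha/4}\sqrt{\frac{eK}m}\left[\frac{2\cdot3^{s-R}}\alpha\binom Js\right]^{1/m}\hat V(\hat\delta)^{1/2}.$$

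On a given support, the balance and adding-up constraints leave $s-R-1$ free weights. Fitting them uses that many of the $K$ transforms. The remaining $m$ must distinguish among $\binom Js$ supports.

**Remark 4.1 (Using the Whole Panel)** The lower bound also applies to procedures that use more than $K$ transforms, if they are valid for the following panels. Take $T_1>K$, a constant effect, and $f_t=0$ after treatment. Give the first $K+1$ discrete cosine coefficients of the post-treatment shocks covariance $\Sigma$. Give the other coefficients and the pre-treatment shocks covariance $I$, all Gaussian and independent. For fixed $J$ and $\Sigma$, these panels satisfy Fry's Assumption 4.2.4 at every $\delta\in D_0$, with zero weight on the instruments. Everything in them other than $W_0,\dots,W_K$ is independent noise with a known law.

## 5 Connection to Existing Methods and Limitations

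### 5.1 Connection to Minimum-Norm Weights

Let $\delta_0$ be the minimum-norm element of $D_0$. The ratio $V(\delta_0)/V_s$ is unbounded even for serially independent shocks, since $\Sigma$ can be nearly singular along $r_\delta$ for some other sparse $\delta\in D_0$. Proposition 3.2 replaces this unbounded loss by $C/\psi(H/n)$, apart from the second-order term.

On the other hand, $V(\delta_0)\le2v/\psi(H/n)$ throughout the family that proves Proposition 3.1. On that family, no procedure improves on Fry's target weights by more than a constant factor in the worst case.

### 5.2 Connection to Sparse Regression

With $N$ independent Gaussian observations, Verzelen (2012) shows that sparse prediction risk grows exponentially in $H/N$ once $H$ exceeds $N$. Substituting the effective sample size $N=n(1-\varrho)$ would suggest an exponential cost here. Section 3.3 shows that the cost in length is only linear in $H/N$, because frequencies beyond the flat part of the spectrum still carry information.

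Proposition 4.1 is closer to Verzelen's setting, since its transforms are i.i.d. His bounds leave the constant in the exponent unspecified. Proposition 4.1 gives the exponent exactly, for confidence intervals and under the balance constraints.

### 5.3 Limitations

The lower bounds use correlation between the treated unit's shock and those of some controls. They say nothing about a model in which all units' shocks are known to be uncorrelated. Proposition 3.1 also uses the freedom in $\beta_t$, and its factor can diverge only if the envelope steepens with $n$. None of the results contradicts Fry's limit theorems.

The upper bounds use Gaussianity and a search over supports, and their constants are not tuned for practice.

## Appendix A

Two facts are used repeatedly. Iterating the doubling property of $\psi$ gives, for $a\ge1$ and $a|\omega|\le\pi$,

$$\psi(a\omega)\ge L^{-1}a^{-q}\psi(\omega),\qquad\psi(\omega)\ge L^{-2}(1+n|\omega|)^{-q}.\tag{A.1}$$

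The taper $\chi$ has a Lipschitz derivative of order $2p-1$ on $\mathbb R$. Summing by parts $2p$ times gives

$$\Big|\sum_t\chi(t/T)e^{-it\omega}\Big|\le CT(1+T|\omega|)^{-2p},\qquad|\omega|\le\pi.\tag{A.2}$$

For an even function $h\ge0$, let $\mathsf T(h)$ be the Toeplitz matrix with $x'\mathsf T(h)x=\int|x(\omega)|^2h(\omega)$. Lemmas A1–A4 follow the main proofs.

**Proof of Proposition 3.1:** Throughout, $U=(\epsilon_{0t})_{t>T_0}$. Since $f_t\mu_i$ is known, I subtract it from the data.

*Step 1: Reductions.* Shocks that are i.i.d. $N(0,(v/2)I)$ satisfy Condition 3 and $V_s\le v$. For these, Lemma A2 gives the bound $c\sqrt{v/n}$. This proves the claim whenever $\psi(H/n)$ is bounded below by a constant. By (A.1), that includes the case of bounded $H$.

We may also assume $J\ge200L^2s$. Otherwise, let $s_*=\lfloor J/(200L^2)\rfloor<s$. If $s_*\le R$, then $H\le J\le C$, because Condition 2 implies $R+1\le L$. If $s_*>R$, apply the result with $s_*$ in place of $s$. This suffices by (A.1), since $V_s\le V_{s_*}$ and $H_*=s_*\log(eJ/s_*)$ satisfies $H_*\le H\le J\le CH_*$.

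Let $\gamma\in(0,1)$ be a constant chosen in Step 4. Set $w=\gamma H/n$ and $\rho^2=1/\psi(w)$. By (A.1),

$$L^{-1}\gamma^q\le\rho^2\psi(H/n)\le1.\tag{A.3}$$

If $w<1/n$ or $\psi(w)>1/2$, the first paragraph applies. So assume $w\ge1/n$ and $\psi(w)\le1/2$. Until $\gamma$ is chosen, no constant below depends on it.

*Step 2: The processes.* Draw a transversal $S$ uniformly, as defined in Lemma A1, and let $\theta=\sqrt s\,\delta^S$. Then $\|\theta\|_2^2\le2L$. Let

$$h(\omega)=\psi(\omega)\min\{1,w^2/\omega^2\}.$$

Let $\xi_t\in\mathbb R^J$ have independent stationary Gaussian coordinates with spectrum $h$, and let $z_{it}$ be i.i.d. standard normal. Take $S$, $\xi$ and $z$ independent. With $\sigma^2=6L$, set

$$\epsilon_{0t}=\rho\,\theta'\xi_t+\sigma z_{0t},\qquad\epsilon_{jt}=\sqrt s\,(\rho\,\xi_{jt}+\sigma z_{jt})\quad(j\ge1).$$

Given $S$, the spectrum is $F=\rho^2hP+\sigma^2D$. Here $P$ and $D$ are the matrices of the quadratic forms $\|\sqrt s\,x+x_0\theta\|_2^2$ and $x_0^2+s\|x\|_2^2$. By Cauchy–Schwarz, $P\preceq3LD$.

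Clearly $F\preceq F(0)$. For $|\omega|\le w$ we have $h=\psi$, so $\psi F(0)\preceq F$. For $|\omega|>w$,

$$\psi F(0)\preceq P+\tfrac12\sigma^2D\preceq\sigma^2D\preceq F.$$

Also, $V(\delta^S)=\sigma^2(1+\|\theta\|_2^2)\le18L^2$ and $F(0)\preceq9L\rho^2D\preceq9L\rho^2sI$.

Multiply all shocks by $\sqrt{v/(18L^2)}$. Then $V_s\le v$, and $\Sigma\preceq I$ by (A.3) and the bound on $v$. So the rescaled processes belong to the class. Since $\|\delta_0\|_2\le\|\delta^S\|_2$, they also satisfy $V(\delta_0)\le2v\rho^2$, as claimed in section 5.1. It remains to prove the bound $c\rho/\sqrt n$ before rescaling.

*Step 3: The support cannot be learned.* Let $u_t=T_1^{-1/2}\chi((t-T_0)/T_1)$. This sequence vanishes before treatment, and $\bar u\ge c/\sqrt n$.

By (A.1) and $w\ge1/n$, we have $h(\omega)\ge c(1+n|\omega|)^{-q-2}$. Since $4p\ge q+4$, (A.2) gives $\int|u(\omega)|^2/h\le C_0$ for a constant $C_0$. Parseval and Cauchy–Schwarz then give $\mathsf T(h)\succeq uu'/C_0$. We may therefore write

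$$\xi_t=C_0^{-1/2}u_t\,\zeta+\xi_t^\perp,\qquad t\le T_0+T_1,$$

where $\zeta\sim N(0,I_J)$ is independent of $(\xi^\perp,z,S)$.

Let $\mathcal G$ consist of $\zeta$, $\xi^\perp$, $(z_{jt})_{j\ge1}$ and $(\epsilon_{0t})_{t\le T_0}$. The data are a function of $\mathcal G$ and $(\beta_t)_{t>T_0}+U$. Only the last component of $\mathcal G$ involves $S$. The Gaussian law maximizes entropy for a given covariance, and $\|\theta\|_2^2\le\sigma^2$. With Lemma A4, these facts bound the mutual information:

$$I(S;\mathcal G)\le\tfrac12\log\det\big(I_{T_0}+\rho^2\mathsf T(h)\big)\le Cnw=C\gamma H.$$

Let $(S^\dagger,U^\dagger)$ be a conditionally independent copy of $(S,U)$ given $\mathcal G$. Let $\mathcal A$ be the event that $S$ and $S^\dagger$ agree in at least $s/2$ groups. For independent transversals, this event would have probability at most $2^sM^{-s/2}\le e^{-H/4}$, using $M\ge J/(2Ls)$ and $J\ge200L^2s$. Fano's inequality and $\gamma H\ge1$ give

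$$P(\mathcal A)\le\frac{I(S;\mathcal G)+\log2}{H/4}\le C\gamma.$$

*Step 4: Different supports give different counterfactuals.* The conditional law of $S$ given $\mathcal G$ depends only on $(\xi_t,\epsilon_{0t})_{t\le T_0}$, and these variables do not involve $\zeta$. We can take $U^\dagger_t=\rho\,\xi_t'\theta^\dagger+\sigma z^\dagger_t$, with $\theta^\dagger=\sqrt s\,\delta^{S^\dagger}$ and fresh noise $z^\dagger$. Then $\zeta$ is independent of $(S,S^\dagger,\xi^\perp,z,z^\dagger)$.

Given the latter variables, $\bar U-\bar U^\dagger$ is normal with standard deviation $\rho\,C_0^{-1/2}\bar u\,\|\theta-\theta^\dagger\|_2$. Outside $\mathcal A$, the two supports differ in more than $s$ controls, so Lemma A1 gives $\|\theta-\theta^\dagger\|_2\ge1/L$. Hence

$$P\big(|\bar U-\bar U^\dagger|<\gamma\rho/\sqrt n\big)\le C\gamma.$$

Choose $\gamma$ so that the right side is at most $(1-\alpha)^2/2$. Lemma A2 and (A.3) complete the proof. ∎

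**Proof of Proposition 3.2:** Write $\psi_H=\psi(H/n)$ and $\|r\|_\Sigma^2=r'\Sigma r$. Define

$$W_k=\sum_{t\le T_0}a_{kt}\epsilon_t,\qquad X_0=T_1^{-1/2}\sum_{t>T_0}\epsilon_t,\qquad\Xi=T_0^{-1/2}\sum_{t\le T_0}Z_t\epsilon_t'.$$

The weights $\hat\delta$ are a function of $\mathcal O=(W_1,\dots,W_K,\ \Xi+\sqrt HG)$, and

$$\tilde\beta-\bar\beta=(\bar f+\hat\eta\Gamma)\mu r_{\hat\delta}+T_1^{-1/2}X_0'r_{\hat\delta}+T_0^{-1/2}\hat\eta\,\Xi\,r_{\hat\delta}.\tag{A.4}$$

*Step 1: The band.* Let $w=2\pi(2p+1)K/T_0$, so that $\omega_k\in(w,2w]$. Let $\mathcal B=\{w/2\le|\omega|\le4w\}$. For any fixed $B_1$ we have $w\asymp H/n$, and $4w\le\pi$ once $n\ge B$.

The discrete Fourier transform of $a_k$ is supported within $p$ of the indices $\pm(2p+1)(K+k)$. These supports are disjoint, so the $a_k$ are orthonormal. By (A.2),

$$\varepsilon^2:=\sum_k\int_{\mathcal B^c}|a_k(\omega)|^2\le CK^{2-4p},$$

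where $C$ depends only on $p$. Fix $B_1\ge2$ so that $\varepsilon^2\le1/2$. By (A.1) and $4p\ge q+4$, we have $\psi(4w)\ge c\psi_H$ and $\varepsilon^2\le C\psi_H/H$.

For $x_1,\dots,x_K\in\mathbb R^{J+1}$, set

$$O_1=\sum_kx_k'W_k,\qquad\phi(\omega)=\sum_ka_k(\omega)x_k,\qquad\nu^2=\sum_k\|x_k\|_\Sigma^2.$$

Orthonormality gives $\int\phi^*\Sigma\phi=\nu^2$, and Cauchy–Schwarz gives $\int_{\mathcal B^c}\phi^*\Sigma\phi\le\varepsilon^2\nu^2$. Therefore

$$\operatorname{Var}(O_1)=\int\phi^*F\phi\ge\tfrac12\psi(4w)\nu^2\ge c\,\psi_H\nu^2.\tag{A.5}$$

*Step 2: The penalty bounds the variance.* By (A.5), $(W_1,\dots,W_K)$ has the law of $K$ independent $N(0,c\psi_H\Sigma)$ vectors plus an independent remainder. The factors add only a nonrandom shift to $\sum_ta_{kt}Y_t$.

For each set $S$ of $s$ controls, choose a $\Sigma$-orthonormal basis of the vectors supported on $\{0\}\cup S$. Condition on the remainder, and apply Lemma A3 with $d=s$ and $t$ a small multiple of $\sqrt K$. There are at most $e^H$ sets, and $K-s\ge K/2\ge H\ge s$. A union bound shows that, with probability at least $1-\alpha/3$, every $s$-sparse $\delta$ satisfies $\hat V(\delta)\ge c\psi_HV(\delta)$. Since also $V(\delta)\le2$, on this event

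$$V(\hat\delta)\le C\min\{\hat V(\hat\delta)/\psi_H,\,1\}.\tag{A.6}$$

*Step 3: Selection does not inflate the noise.* Let $X=\sum_ta_t\epsilon_t$ be $X_0$ or a transposed row of $\Xi$. Then $\|a\|_2^2\le L$ and $\int_{\mathcal B}|a(\omega)|^2\le C/H$. For $X_0$, the second bound follows from $|a(\omega)|^2\le\pi^2/(T_1\omega^2)$. For the rows of $\Xi$, it follows from Condition 4.3 and $H\le\sqrt n$.

Split the covariance integral between $\mathcal B$ and $\mathcal B^c$, and apply Cauchy–Schwarz to each part. For any $r$,

$$|\operatorname{Cov}(r'X,O_1)|\le C\|r\|_\Sigma\big(H^{-1/2}\operatorname{sd}(O_1)+\varepsilon\nu\big)\le CH^{-1/2}\|r\|_\Sigma\operatorname{sd}(O_1).$$

The last inequality uses (A.5) and $\varepsilon^2\le C\psi_H/H$.

Now let $O=O_1+\langle y,\Xi+\sqrt HG\rangle$ be any linear function of $\mathcal O$ with unit variance. Independence of $G$ gives $H\|y\|_2^2\le1$. Since $F\preceq LI$, it follows that $\operatorname{sd}\langle y,\Xi\rangle\le CH^{-1/2}$, and so $\operatorname{sd}(O_1)\le C$. Hence $|\operatorname{Cov}(r'X,O)|\le CH^{-1/2}\|r\|_\Sigma$.

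All variables are jointly Gaussian, so this says that $X^\circ=E[X\mid\mathcal O]$ has covariance at most $C\Sigma/H$. For each $S$, the supremum of $(r'X^\circ)^2/\|r\|_\Sigma^2$ over $r$ supported on $\{0\}\cup S$ is then stochastically smaller than $C/H$ times a chi-squared variable with $s+1$ degrees of freedom. By a union bound over at most $e^H$ sets, all these suprema are at most $C$ with probability at least $1-\alpha/(6Q)$.

The remainder $X-X^\circ$ is independent of $\hat\delta$ and has covariance at most $C\Sigma$. Chebyshev's inequality bounds $|r_{\hat\delta}'(X-X^\circ)|$ by $C\sqrt{V(\hat\delta)}$ with the same probability. Combining the $Q$ choices of $X$, with probability at least $1-\alpha/3$,

$$|X_0'r_{\hat\delta}|+\|\Xi r_{\hat\delta}\|_2\le C\sqrt{V(\hat\delta)}.\tag{A.7}$$

*Step 4: The bias is of second order.* Let $\ell=\log(nJ)$. On an event $\mathcal E$ of probability at least $1-1/n$, every entry of $X_0$, $\Xi$ and $G$ is at most $C\sqrt\ell$ in absolute value.

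The vector $\eta^*=-\bar f(\Gamma'\Gamma)^{-1}\Gamma'$ has norm at most $L^2$ and satisfies $\bar f+\eta^*\Gamma=0$. Comparing $\hat\eta$ with $\eta^*$ on $\mathcal E$ gives $\max_{j\ge1}|(\bar f+\hat\eta\Gamma)\mu_j|\le C\sqrt{\ell/n}$. Condition 4.2 then gives $\|\bar f+\hat\eta\Gamma\|_2\le C\sqrt{\ell/n}$.

Since $\|r_\delta\|_1=2$, a large enough $B_2$ ensures that on $\mathcal E$ the set $\hat D$ contains every $s$-sparse element of $D_0$. Also on $\mathcal E$, every $\delta\in\hat D$ has $\|\mu r_\delta\|_2\le L\|\Gamma\mu r_\delta\|_2\le C\sqrt{H\ell/n}$. So the first term in (A.4) is at most $C\sqrt H\,\ell/n$ in absolute value. Together with (A.6) and (A.7), this proves validity for large $B_3$ and $n\ge3/\alpha$.

Finally, let $\delta^*$ attain $V_s$. On $\mathcal E$ we have $\hat V(\hat\delta)\le\hat V(\delta^*)$, and $E\hat V(\delta^*)\le LV_s$ because $\mu r_{\delta^*}=0$. Outside $\mathcal E$, the first term of the half-length is at most $B_3/\sqrt n$, so it contributes at most $Cn^{-3/2}$ to the expectation. Jensen's inequality gives the bound on length. ∎

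**Proof of Corollary 3.1:** The upper restriction on $v$ is that of Proposition 3.1. The lower restriction makes the second term in Proposition 3.2 at most $C\sqrt{v/(n\psi(H/n))}$. ∎

**Proof of Proposition 4.1:** Let $d=s-R-1$. Since $V_s$ is nonincreasing in $s$, it suffices to prove part 1 for $s=K+R+1$. So assume $d\le K$, which makes $s$ bounded by a constant.

*Upper bound ($d<K$).* Suppose a set $S$ of $s$ controls supports an element of $D_0$. Its loadings affinely span $\mathbb R^R$. Otherwise, Carathéodory's theorem would place $\mu_0$ in the convex hull of $R$ of them. So the corresponding vectors $r_\delta$ lie in

$$\Big\{r\in\mathbb R^{\{0\}\cup S}:\ \sum_ir_i=0,\ \mu r=0\Big\},$$

which has dimension $d+1$.

Apply Lemma A3 in a $\Sigma$-orthonormal basis of each such space. Outside an event of probability at most $\binom Js3^{d+1}(2x\sqrt{eK/m})^m$, we get $\hat V(\hat\delta)\ge x^2V(\hat\delta)$. Choose $x$ to make this probability bound equal to $\alpha/2$.

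Given $W_1,\dots,W_K$, the estimate $W_0'r_{\hat\delta}$ is $N(b,V(\hat\delta))$. The stated half-length equals $z_{1-\alpha/4}\hat V(\hat\delta)^{1/2}/x$, so the interval is valid. Since $E\hat V(\hat\delta)\le V_s$, its expected length is at most $CJ^{s/m}\sqrt{V_s}$.

*Lower bound.* Draw a transversal $S$ uniformly. Let $O_S$ be a $J\times d$ matrix with orthonormal columns in

$$\Big\{x\in\mathbb R^S:\ \sum_jx_j=0,\ \sum_jx_j\mu_j=0\Big\}.$$

Draw $x$ uniformly from the ball of radius $1/(2Ls)$ in $\mathbb R^d$. Set $\delta=\delta^S+O_Sx$ and $\theta=\sqrt s\,\delta$. Then $\delta\in D_0$, and its entries on $S$ are at least $1/(2Ls)$.

For $\rho\ge1$, and independent standard normal $\xi_k\in\mathbb R^J$ and $z_k\in\mathbb R$, let

$$W_{k0}=b\,1\{k=0\}+\rho\,\xi_k'\theta+z_k,\qquad W_{kj}=\rho\sqrt s\,\xi_{kj}\quad(j\ge1).$$

Given $\delta$, this satisfies Assumption 4.1 with $V_s\le V(\delta)=1$. Let $y=(W_{10},\dots,W_{K0})$, $\mathcal G=(y,\xi_0,\dots,\xi_K)$, and $U=\rho\,\xi_0'\theta+z_0$. Put $\varepsilon=(1-\alpha)^2/10$.

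Let $\pi(y)$ be the density of $y$ given the $\xi_k$, averaged over the prior. With probability at least $1-\varepsilon$, the vector $y$ lies in a fixed ball of volume $C\rho^K$. Hence $\pi(y)\ge c\rho^{-K}$ with probability at least $1-2\varepsilon$.

Next consider the contribution of the true support to $\pi(y)$. Bound the last $K-d$ normal densities by one, bound the density of $x$ by $C$, and integrate the first $d$ normal densities over $x\in\mathbb R^d$. The contribution is at most $CM^{-s}\rho^{-d}/|\det N|$, where $N$ has rows $\xi_k'O_S$ for $1\le k\le d$. When $d=0$, the determinant is one. The matrix $N$ is standard Gaussian, so $|\det N|\ge c$ with probability at least $1-\varepsilon$.

Dividing the two bounds controls the posterior probability of the true support. For a conditionally independent copy $(S^\dagger,\theta^\dagger,U^\dagger)$ given $\mathcal G$, we obtain

$$P(S^\dagger=S)\le3\varepsilon+CM^{-s}\rho^{K-d}.$$

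For $J\ge B$, the last term is at most $\varepsilon$ in two cases: when $d<K$ and $\rho=cJ^{s/m}\ge1$, and when $d=K$ and $\rho\ge1$ is arbitrary.

If $S^\dagger\ne S$, then $\|\theta-\theta^\dagger\|_2\ge c$. The pair $(\theta,\theta^\dagger)$ is independent of $\xi_0$. Therefore $P(|U-U^\dagger|<c\rho)\le5\varepsilon$ for small $c$. Lemma A2 gives $\Pi\ge c\rho$, which proves both parts. ∎

**Lemma A1 (Many Balanced Supports)** Suppose Condition 2 holds and $R+1\le s\le J/L$. There are $s$ disjoint groups of $M=\lfloor J/(Ls)\rfloor$ controls with the following property. Call a set with one control from each group a *transversal*. Every transversal $S$ supports some $\delta^S\in D_0$ whose entries on $S$ lie in $[1/(Ls),\,2L/s]$.

**Proof:** Write $s=\sum_{l=0}^Rs_l$ with the $s_l$ as equal as possible. Since $R+1\le L$, we have $s/(2L)\le s_l\le s$. Form $s_l$ groups inside the $l$th set of Condition 2. Given $S$, let $x_l$ be the average loading of its members from that set. Give each of those members weight $a_l/s_l$. ∎

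**Lemma A2 (Two Conditional Copies)** Suppose we observe $\mathcal G$ and $\beta+U$, where $\beta\in\mathbb R^k$ is unrestricted and the law of $(U,\mathcal G)$ depends only on a nuisance parameter. Put any prior on that parameter, and let $U^\dagger$ be a conditionally independent copy of $U$ given $\mathcal G$. If $\mathcal C$ is valid for the coordinate average $\bar\beta$, then for every $x>0$,

$$\sup E|\mathcal C|\ge x\big[(1-\alpha)^2-P(|\bar U-\bar U^\dagger|<x)\big].$$

**Proof:** Include any randomization in $\mathcal G$. Draw $\beta$ uniformly from a large cube. Then $(\beta+U,U,\mathcal G)$ is within total variation $\varepsilon$ of $(y,U,\mathcal G)$, where $y$ is uniform on the cube and independent of everything else. Here $\varepsilon\to0$ as the cube grows.

The interval $\bar y-\mathcal C(y,\mathcal G)$ therefore contains $\bar U$ with probability at least $1-\alpha-\varepsilon$. Given $(y,\mathcal G)$, the variables $U$ and $U^\dagger$ are i.i.d. By Jensen's inequality, the interval contains both $\bar U$ and $\bar U^\dagger$ with probability at least $(1-\alpha-\varepsilon)^2$. Returning to the original law,

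$$P(|\mathcal C|\ge x)\ge(1-\alpha-\varepsilon)^2-P(|\bar U-\bar U^\dagger|<x)-\varepsilon.$$

Apply Markov's inequality and let $\varepsilon\to0$. ∎

**Lemma A3 (Smallest Singular Value)** Let $N$ be a fixed $K\times(d+1)$ matrix plus a matrix of independent standard normals. If $m=K-d\ge1$, then

$$P(\sigma_{\min}(N)\le t)\le3^{d+1}\big(2t\sqrt{e/m}\big)^m.$$

**Proof:** Take a 1-net of the unit sphere with at most $3^{d+1}$ points. If $\|Nx\|_2\le t$ for a unit vector $x$, some net point $u$ has $u'x\ge1/2$. Then $Nu$ is within $2t$ of the subspace $N(u^\perp)$.

This subspace has dimension at most $d$ and is independent of $Nu$. Project $Nu$ onto $m$ dimensions orthogonal to it. The projection has conditional density at most $(2\pi)^{-m/2}$, and a ball of radius $2t$ has volume at most $(2\pi e/m)^{m/2}(2t)^m$. A union bound over the net finishes the proof. ∎

**Lemma A4 (Information Bound)** Let $1/n\le w\le1$ and $h(\omega)=\psi(\omega)\min\{1,w^2/\omega^2\}$. For Toeplitz matrices of size $T\le Ln$,

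$$\log\det\big(I+\mathsf T(h)/\psi(w)\big)\le Cnw.$$

**Proof:** Let $i_*=\lceil\log_2(nw)\rceil$. Monotonicity, doubling and $\psi(1/n)\ge1/L$ give

$$\frac{h(\omega)}{\psi(w)}\le\min\{1,w^2/\omega^2\}+\sum_{i=0}^{i_*}L^{i+1}1\{|\omega|\le2^{-i}w\}.$$

The map $A\mapsto\log\det(I+A)$ is monotone and subadditive on positive semidefinite matrices, so the terms can be treated separately. The first contributes at most its trace, which is at most $Cnw$.

For term $i$, write $a=L^{i+1}$, $\tau=T2^{-i}w$, and $A=\mathsf T(1\{|\omega|\le2^{-i}w\})\preceq I$. Let $r=\lceil e^2\tau+\log a\rceil$. By Taylor's theorem, for $|\omega|\le2^{-i}w$ the vector $(e^{it\omega})_{t\le T}$ is within $\sqrt T\,\tau^r/r!$ of the polynomials in $t$ of degree below $r$.

The compression of $A$ to the orthogonal complement of these polynomials thus has trace at most $\tau(e\tau/r)^{2r}\le\tau/a$. This bounds the sum of all but the $r$ largest eigenvalues of $A$. Hence

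$$\log\det(I+aA)\le r\log(1+a)+\tau\le C(i+1)(2^{-i}nw+i+1).$$

The sum over $i\le i_*$ is at most $Cnw+C(i_*+1)^3\le Cnw$. ∎
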